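\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\hd}{\mathtt{hd}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tOh}{\tilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\tg}{tag}
\DeclareMathOperator{\pay}{pay}
\DeclareMathOperator{\uncut}{uncut}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\title{Near-optimal time and space for streaming
\texorpdfstring{$k$}{k}-median clustering in the Hamming space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Near-Optimal Streaming $k$-Median in Hamming Space}
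\institute{}

\begin{document}
\maketitle

\begin{abstract}
In continuous $k$-median clustering under the Hamming distance, $n$ strings of
length $\ell$ are to be represented by $k$ centers, with the least total
distance from each string to its nearest center. El Ghazi, Ellert, Huang, and
Starikovskaya maintain a $(1+\eps)$-approximate solution on a stream in
$\tOh_\eps(\ell k+k^2)$ space, spending
$\tOh(\ell\cdot 2^{\eps^{-6}k\polylog(k/\eps)})$ time on every string. We give
an algorithm that uses $\tOh(k\ell/\eps^2)$ space and spends $\tOh(\ell)$ time
per string, independently of $k$ and $\eps$, except for $\tOh(k/\eps)$ strings
on which it spends $\tOh(\ell\cdot k^{\Oh(k/\eps^2)})$ time. We also prove
nearly matching lower bounds, which hold over the binary alphabet and already
for $k=2$. Time $2^{(k/\eps^2)^{1-\Omega(1)}}\poly(n\ell)$ is impossible under
the Almost Exponential Time Hypothesis, even offline. Unconditionally,
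$\tilde\Omega(k\ell/\eps^2)$ bits are needed just to report the centers at the
end of the stream, once $\ell$ exceeds a constant times $\log(k/\eps)$.

\keywords{Streaming Algorithms \and $k$-Median Clustering \and Hamming Distance
\and Parameterized Approximation \and Lower Bounds}
\end{abstract}

\section{Introduction}
Large collections of strings, such as sequencing reads or categorical records,
often have to be reduced to a few representatives while they are being read.
The continuous \emph{$k$-median} problem under the Hamming distance $\hd$ is a
basic formalization of this task. Its input is a collection $X$ of $n$ strings
from $\Sigma^\ell$, and the aim is to choose at most $k$ centers
$C\subseteq\Sigma^\ell$ for which $\sum_{x\in X}\min_{c\in C}\hd(x,c)$ is
smallest.

For $k=1$, a plurality vote at each position is optimal. For $k=2$, the problem
is NP-hard over the binary alphabet~\cite{Feige}. Ostrovsky and
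Rabani~\cite{OR} gave a polynomial-time approximation scheme for each fixed
$k$, and later work moved the dependence on $k$ and $\eps$ out of the exponent
of $n$. Fomin et al.~\cite{FGLPS} treat binary strings. The general scheme of
Ackermann, Bl\"omer, and Sohler~\cite{ABS} is linear in $n$ up to a factor
$2^{\Oh(mk\log(mk/\eps))}$, where $m$ is the sample size needed to approximate
one median; see~\cite{CK} for its use with the Hamming distance. Detecting an
$\eps$-bias takes $\Omega(\eps^{-2})$ samples, so this bound is at best
$(k/\eps)^{\Oh(k/\eps^2)}$. Bhattacharya et al.~\cite{BGJK} give a streaming
scheme for binary strings that makes several passes.

El Ghazi, Ellert, Huang, and Starikovskaya~\cite{EEHS} considered a single pass
over a polynomial-size alphabet, with a $(1+\eps)$-approximate solution
available after each arrival. Their main theorem achieves this in
$\tOh_\eps(\ell k+k^2)$ space.\footnote{Here $\tOh$ hides factors
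polylogarithmic in $n\ell$, and $\tOh_\eps$ also hides powers of $1/\eps$. The
proof in~\cite{EEHS} arrives at $\tOh(\eps^{-2}k\ell+\eps^{-4}k^2)$ by taking
Euclidean $k$-means coresets to have $\tOh(k/\eps^2)$ points. With unrestricted
centers and large $k$, $\Omega(k/\eps^4)$ points can be necessary~\cite{HLW},
so we quote the theorem as stated.} Every update searches through all
partitions of a coreset, in time
$\tOh(\ell\cdot k^{\Oh(\eps^{-6}k\log k\log(k/\eps))})$. This leaves open how
much time and space the problem requires.

\paragraph*{Related Work.}
On binary strings the Hamming distance is the squared Euclidean distance, so
streaming coresets for $k$-means apply directly. Cohen-Addad et
al.~\cite{CWWZ} and Wang et al.~\cite{WWXZ} maintain them in essentially the
space needed to store one, and~\cite{CWWZ} also achieves amortized update time
near-linear in the dimension. The optimal coreset size is
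$\tilde\Theta(k\eps^{-2}\min\{\sqrt k,\eps^{-2}\})$ (see~\cite{HLW,HHLX}), so
this route takes $\tOh(k\ell\eps^{-2}\min\{\sqrt k,\eps^{-2}\})$ space. Guo et
al.~\cite{GJKWXZ} replace coresets by a cost oracle of size
$\tOh_\eps(k\ell)$ that supports deletions, and obtain a
$(1+\eps)$-approximation from it by trying all solutions.

As for lower bounds, Zhu et al.~\cite{ZTHH} bound the size of Euclidean
sketches that estimate the cost of \emph{every} solution, whereas we ask only
for one good solution. Building on~\cite{CKSS}, Karthik and Minzer~\cite{KM}
conditionally exclude time $2^{(k/\eps)^{1-\gamma}}\poly(n\ell)$ for Euclidean
$k$-means and $k$-median, and announce an extension to the $L_1$ metric.

\subsection{Results \& Overview}
Our main result improves both the space and the update time of~\cite{EEHS}.
Throughout, $k\ge2$ and $|\Sigma|=n^{\Oh(1)}$.

\begin{theorem}[Simplified]\label{thm:main}
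A $(1+\eps)$-approximate solution for $k$-median clustering in
$(\Sigma^\ell,\hd)$ can be maintained on a stream, with high probability at all
times, in $\tOh(k\ell/\eps^2)$ space. All updates take $\tOh(\ell)$ time,
except for $\tOh(k/\eps)$ updates that take
$\tOh(\ell\cdot k^{\Oh(k/\eps^2)})$ time.
\end{theorem}

The whole stream is thus processed in time
$\tOh(n\ell+\ell\cdot k^{\Oh(k/\eps^2)})$. For constant $k$, the exponential
factor is $2^{\Oh(1/\eps^2)}$, which is smaller than in the offline schemes
above. The space is smaller than that of the coreset route by a factor
$\min\{\sqrt k,\eps^{-2}\}$, up to logarithms, and is achieved for large
alphabets as well.

Next, we show that the exponent $k/\eps^2$ is essentially the right one. The
\emph{Almost Exponential Time Hypothesis} (Almost ETH, see~\cite{KM}) states
that, for every $\gamma>0$, 3-SAT with $v$ variables and $\Oh(v)$ clauses has
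no $\Oh(2^{v^{1-\gamma}})$-time algorithm.\footnote{We do not assume ETH, for
which refutations have been announced; see~\cite{SH}. Almost ETH is compatible
with $2^{o(v)}$-time algorithms. Our reduction is deterministic, and it excludes
randomized algorithms under the randomized form of the hypothesis.}

\begin{theorem}\label{thm:time}
Assume Almost ETH and let $\gamma>0$. No algorithm computes a
$(1+\eps)$-approximate solution for $k$-median clustering of binary strings in
time $2^{(k/\eps^2)^{1-\gamma}}\poly(n\ell)$. This remains true under the
restriction $k=2$, and under the restriction $k=\Theta(\eps^{-a})$ for any
fixed $a>0$.
\end{theorem}

Binary data have binary $L_1$-medians, so the theorem applies to continuous
$k$-median in $L_1$ too. Our last result shows that the space bound of
Theorem~\ref{thm:main} is optimal up to logarithmic factors.

\begin{theorem}\label{thm:space}
There are constants $c,\eps_0>0$ with the following property. Let $k\ge2$,
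$\eps\le\eps_0$, and $\ell\ge c\log(k/\eps)$. A one-pass algorithm that reads
at most $k/\eps^2$ binary strings of length $\ell$, and then outputs a
$(1+\eps)$-approximate solution with probability at least $2/3$, needs
$\Omega(\eps^{-2}k\ell/\log^9(1/\eps))$ bits of memory.
\end{theorem}

A coreset serves two purposes in~\cite{EEHS}: it generates candidate solutions,
and it compares them. We use a separate summary for each. For generation,
$\Oh(k/\eps^2)$ suitably sampled strings approximate the symbol frequencies of
the optimal clusters, and a plurality vote turns these into centers. This
builds on the sampling of means~\cite{IKI} and on candidate lists for
$k$-means~\cite{BJK}. We guess the squared length of each correction vector
divided by the cluster size, in place of the size itself, which keeps both
$\log n$ and $1/\eps$ out of the base of the exponential. For comparison, we
store a few mismatches of many strings and many mismatches of a few. This is an
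application of the multilevel Monte Carlo method~\cite{Giles}. As
in~\cite{FL}, both summaries work with the difference between a string and a
nearby reference string. As in~\cite{LV}, the solution is recomputed only when
the weighted reference set changes noticeably.

Both lower bounds use a gadget that fixes one part of each center and leaves
the other part free. The free part then follows the sign of a sum of about
$\eps^{-2}$ symbols, whose fluctuations make up about an $\eps$ fraction of the
cost. Adding a uniformly distributed offset to such a sum makes its expected
absolute value quadratic. For Theorem~\ref{thm:time}, we encode Max-Cut in this
quadratic form. Max-Cut is also Feige's starting point~\cite{Feige}; coordinates
that encode colors appear in~\cite{CKSS,KM}, and a different linearization of
the median cost appears in~\cite{KM}. For Theorem~\ref{thm:space}, we use the
offsets to recover the sums, and then recover the input from the spectrum of a
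kernel on the hypercube, an idea due to Li, Wang, and Woodruff~\cite{LWW}.

\section{Preliminaries}
Inputs are multisets, and equal strings are told apart by their arrival times.
The $i$-th symbol of $x$ is $x[i]$, and $\|\cdot\|$ is the Euclidean norm. For
$y>0$, let $\up(y)$ be the smallest power of two that is at least
$\min\{y,1\}$, and let $\up(0)=0$. This function is monotone and satisfies
$\min\{y,1\}\le\up(y)\le2y$. It serves only to make inverse sampling
probabilities integral.

\paragraph*{Clustering.}
A \emph{solution} is a nonempty set $C\subseteq\Sigma^\ell$ with $|C|\le k$. We
write $\hd(x,C)=\min_{c\in C}\hd(x,c)$ and $\nu(X,C)=\sum_{x\in X}\hd(x,C)$,
and we denote the least cost of a solution by $\OPT$. Replacing each center by
its nearest input point at most doubles the cost, also for weighted inputs.

\begin{fact}[Local search~\cite{Arya}]\label{fact:ls}
Consider $N$ points of a metric space, with integer weights and distances
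bounded by $\Delta$. Using $\poly(N,\log\Delta)$ operations and distance
evaluations, and $\Oh(N)$ words, one can select at most $k$ of the points whose
$k$-median cost is at most $6$ times that of the best such selection.
\end{fact}

\begin{fact}[Chernoff, Bernstein]\label{fact:tail}
Let $Z$ be a sum of independent variables and let $u>0$. If the variables lie
in $[0,1]$, then $\Pr[Z\ge2\E Z+u]\le e^{-u}$. If they have mean zero, absolute
value at most $b$, and total variance at most $V$, then
$\Pr[|Z|\ge u]\le2\exp(-u^2/(2V+2bu/3))$.
\end{fact}

Candidates are generated by the following offline result, which is proved in
Section~\ref{sec:list}.

\begin{theorem}\label{thm:list}
Let $\eps\in(0,1/2)$ and $s=\lceil\eps^{-2}\rceil$. Let $X$ be an input with
$\OPT>0$, let $B$ be a set of at most $2k$ strings, and let $U$ be an integer
with $\max\{\OPT,\nu(X,B)\}\le U\le72\,\OPT$. Let $S$ contain each $x\in X$
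independently with probability
\[q(x)=\up\bigl(ks\cdot\hd(x,B)/U\bigr).\]
Given only $S$, $B$, and $U$, one can enumerate $k^{\Oh(ks)}$ solutions in
$\tOh(\ell\cdot k^{\Oh(ks)})$ time and $\tOh(k\ell+ks)$ additional space. With
probability at least $1/2$, one of them has cost at most $(1+\Oh(\eps))\OPT$.
\end{theorem}

\paragraph*{Model of Computation.}
We use the model of~\cite{EEHS}: a word RAM with $\Theta(\log(n\ell))$-bit
words reads a stream $x_1,x_2,\dots$ of at most $n$ strings, and all memory is
counted. The stream is fixed in advance, and $n$ is known. Let
$X_t=\{x_1,\dots,x_t\}$, with optimum $\OPT_t$. To \emph{maintain} a solution
is to hold it explicitly in memory. An event holds \emph{w.h.p.} if it fails
with probability at most $n^{-c}$ for an arbitrary prescribed constant $c$. We
put $\lambda=\lceil c_0\log_2(n\ell)\rceil$ for a sufficiently large constant
$c_0$. Uniform, Bernoulli, and geometric variables are generated in $\tOh(1)$
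time with total variation error $e^{-\lambda}$, which we absorb in the failure
probability.

\section{Streaming Summaries via Reference Strings}\label{sec:summaries}
The summaries are built in three steps. Step~1 assigns each arriving string to
one of $\tOh(k)$ reference strings. Step~2 uses this assignment to store a
sample, from which the set $S$ of Theorem~\ref{thm:list} can later be drawn.
Step~3 uses it to estimate costs.

\paragraph*{Tools for Step 1: Reference Strings.}
The next lemma combines online facility location with a doubling
price~\cite{Meyerson,COP,LSS} and nearest-neighbor search by random
permutations~\cite{Charikar}. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:ref}
Let $\alpha=216\lambda$. A streaming algorithm can maintain a growing set
$A\subseteq X_t$ of distinct strings and assign each $x$, on arrival and
permanently, to some $a(x)\in A$, as follows. Put $r(x)=\hd(x,a(x))$ and
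$R_t=\sum_{x\in X_t}r(x)$. W.h.p., at all times $|A|=\Oh(k\lambda^2)$ and
$R_t\le\alpha\OPT_t$, the space is $\tOh(k\ell)$, and the update time is
$\tOh(\ell)$.
\end{lemma}

Until the end of Section~\ref{sec:alg}, we condition on a successful run of
this algorithm, so the assignment is fixed. Let $n_t(a)$ count the strings of
$X_t$ assigned to $a$. When $x=x_i$ arrives, we compute
\[\beta(x)=r(x)/R_i\qquad\text{and}\qquad\sigma(x)=k\beta(x)+1/n_i(a(x)),\]
with $0/0=0$. Comparison with harmonic sums gives
\begin{equation}\label{eq:sums}
\sum_x\beta(x)\le\lambda,\qquad\sum_x\sigma(x)\le(k+|A|)\lambda=\tOh(k).
\end{equation}
Since $R_t$ and $n_t(a)$ never decrease, every $x\in X_t$ satisfies
\begin{equation}\label{eq:mono}
r(x)\le\beta(x)R_t,\qquad\sigma(x)\ge k\beta(x)+1/n_t(a(x)).
\end{equation}
Finally, by the triangle inequality, every solution $C$ satisfies
\begin{equation}\label{eq:refcost}
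\sum_{a\in A}n_t(a)\,\hd(a,C)\le R_t+\nu(X_t,C)\le2\alpha\,\nu(X_t,C).
\end{equation}

\paragraph*{Tools for Step 2: Pools of Sampled Strings.}
A \emph{pool of rate $m\ge1$} retains each arriving $x$ independently with
probability $p(x)=\up(m\sigma(x))$, and stores it along with $p(x)$.
By~\eqref{eq:sums} and Fact~\ref{fact:tail}, it holds $\tOh(mk)$ strings w.h.p.
The set $B$ of Theorem~\ref{thm:list} is not known when $x$ arrives. We
therefore choose $B$ afterwards, in such a way that the probabilities already
used were large enough.

\begin{lemma}\label{lem:B}
Fix $t$ with $\OPT_t>0$. From a pool of rate $\tOh(1)$ and the counters
$n_t(a)$, one can compute a set $B$ of at most $2k$ strings and an integer $U$
such that w.h.p.\ $\max\{\OPT_t,\nu(X_t,B)\}\le U\le72\,\OPT_t$ and
\begin{equation}\label{eq:dom}
k\cdot\hd(x,B)/U\le2\alpha\,\sigma(x)\qquad\text{for all }x\in X_t.
\end{equation}
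This takes $\tOh(\ell\poly(k))$ time and $\tOh(k\ell)$ space.
\end{lemma}
\begin{proof}
Use rate $m=c\alpha^2\lambda$ for a large constant $c$. Let $w(x)=1/p(x)$ if
$x$ is retained, and $w(x)=0$ otherwise. For a solution $C\subseteq X_t$, the
weighted cost of the pool minus $\nu(X_t,C)$ equals
\[\sum_x(w(x)-1)\bigl(\hd(x,C)-\hd(a(x),C)\bigr)
+\sum_{a\in A}\hd(a,C)\sum_{x:\,a(x)=a}(w(x)-1).\]
Terms with $p(x)=1$ vanish. By~\eqref{eq:mono}, the other terms of the first
sum are bounded by $r(x)/p(x)\le R_t/(mk)$, and their total variance is at most
$R_t^2/(mk)$. By Fact~\ref{fact:tail}, this sum exceeds $\OPT_t/4$ in absolute
value with probability at most $e^{-k\lambda}$. This permits a union bound over
the at most $n^k$ sets $C$. In the inner sum for $a$, the terms are bounded by
$n_t(a)/m$ and have total variance at most $n_t(a)^2/m$. Hence w.h.p.\ each
inner sum has absolute value at most $n_t(a)/(8\alpha)$. Together
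with~\eqref{eq:refcost}, this shows that the pool preserves the cost of every
solution $C\subseteq X_t$ up to a factor $1\pm\frac12$.

Apply Fact~\ref{fact:ls} to the pool. Let $B_0$ be the result, and let $U$ be
twice its weighted cost. Then $\OPT_t\le\nu(X_t,B_0)\le U$. Some solution inside
$X_t$ has cost at most $2\OPT_t$, and thus weighted cost at most $3\OPT_t$. So
some solution inside the pool has weighted cost at most $6\OPT_t$, and
$U\le72\,\OPT_t$.

Obtain $B$ from $B_0$ by adding every $a\in A$ with
$n_t(a)\hd(a,B_0)>2\alpha U/k$. By~\eqref{eq:refcost}, at most $k$ strings are
added. Now~\eqref{eq:mono} gives
\[\hd(x,B)\le r(x)+\hd(a(x),B)
\le\alpha U\beta(x)+\frac{2\alpha U}{k\,n_t(a(x))}
\le\frac{2\alpha U}{k}\,\sigma(x),\]
which is~\eqref{eq:dom}. \qed
\end{proof}

\paragraph*{Tools for Step 3: Sampled Mismatches.}
Only the mismatches between $x$ and $a(x)$ contribute to
$\hd(x,c)-\hd(a(x),c)$. We sample them at several resolutions.

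\begin{lemma}\label{lem:est}
With $\tOh(k\ell/\eps^2)$ space and $\tOh(\ell)$ time per update, one can
maintain a structure that returns, for any solution $C$, a value $\hat\nu(C)$
in $\tOh(k^2\ell/\eps^2)$ time. W.h.p., these bounds hold and
$|\hat\nu(C)-\nu(X_t,C)|\le\eps\OPT_t$ for all $t$ and $C$.
\end{lemma}
\begin{proof}
Let $H=\lceil\log_2\ell\rceil$. Consider $x$ with $a=a(x)$ and $r=r(x)>0$. For
$0\le h<H$, an \emph{$h$-probe} of $x$ is a list $I$ of $2^h$ independent
uniform positions at which $x$ and $a$ differ, with the symbols of $x$ at these
positions. It defines the estimate
\[G_h=\min_{c\in C}\Bigl(\hd(a,c)+\frac r{2^h}\sum_{i\in I}
\bigl(\one_{x[i]\ne c[i]}-\one_{a[i]\ne c[i]}\bigr)\Bigr).\]
The $H$-probe is $x$ itself, with $G_H=\hd(x,C)$. The $(-1)$-probe is empty,
with $G_{-1}=\hd(a,C)$. The expression for a center $c$ has mean $\hd(x,c)$. By
Hoeffding's inequality and a union bound over $C$, we get
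$\Pr[(G_h-\hd(x,C))^2>yr^22^{-h}]\le2ke^{-y/2}$. Integrating over $y$ yields
\begin{equation}\label{eq:probe}
\E(G_h-\hd(x,C))^2\le\lambda r^22^{-h},
\end{equation}
and this also holds for $h=-1$ and $h=H$.

Let $M=\lceil48\alpha^2\lambda^2/\eps^2\rceil$. Call $x$ \emph{heavy} if
$M\beta(x)>1/k$, and \emph{light} otherwise. We store each heavy string once,
and count the light strings assigned to each $a\in A$. In addition, we run
$L=8k\ell\lambda$ independent repetitions of the following experiment. For each
light $x$ and each $h\in\{0,\dots,H\}$, independently with probability
$\pi_h(x)=\up(M\beta(x)2^{-h})$, create a \emph{record}. It contains a fresh
$h$-probe and a fresh $(h-1)$-probe of $x$, the numbers $h$, $r(x)$,
$\pi_h(x)$, and the index of the repetition. It is appended to a list kept at
$a(x)$. The value of a repetition is
\[\sum_{x\text{ heavy}}\hd(x,C)+\sum_{x\text{ light}}\hd(a(x),C)
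+\sum_{\text{its records}}\frac{G_h-G_{h-1}}{\pi_h(x)},\]
and $\hat\nu(C)$ is the median of the $L$ values.

\textsf{\bfseries Time and space.}
By~\eqref{eq:sums}, at most $kM\lambda$ strings are heavy. A record of level
$h$ takes $\Oh(2^h)\subseteq\Oh(\ell)$ words. The expected size of all records
of a light string $x$ is therefore $\Oh(L\lambda M\beta(x))$. This is
$\tOh(\ell)$ because $M\beta(x)\le1/k$, and it sums to $\tOh(k\ell/\eps^2)$
over the stream. By Fact~\ref{fact:tail}, both bounds hold w.h.p. For each $h$,
we find the repetitions that receive a record by drawing the geometric gaps
between them, so an update takes $\tOh(\ell)$ time. A query goes through the
strings $a\in A$ one at a time. It computes the $k$ distances $\hd(a,c)$, scans
the list of $a$ in $\Oh(k)$ time per word, and adds the results to $L$
accumulators. Heavy strings are evaluated directly.

\textsf{\bfseries Correctness.}
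The expectations telescope over $h$, so each repetition has mean $\nu(X_t,C)$.
By~\eqref{eq:probe}, $\E(G_h-G_{h-1})^2\le6\lambda r^22^{-h}$. Light strings
have $\pi_h(x)\ge M\beta(x)2^{-h}$. Using~\eqref{eq:mono}, the variance of a
repetition is thus at most
\[(H+1)\sum_{x\in X_t:\,r(x)>0}\frac{6\lambda\,r(x)^2}{M\beta(x)}
\le\frac{6\lambda^2R_t^2}{M}\le\frac{\eps^2\OPT_t^2}{8}.\]
By Chebyshev's inequality, a repetition errs by more than $\eps\OPT_t$ with
probability at most $1/8$. The median does so with probability at most
$e^{-L/4}$. A union bound over the at most $n|\Sigma|^{k\ell}$ pairs $(t,C)$
completes the proof. \qed
\end{proof}

\section{A Faster Streaming FPT Algorithm}\label{sec:alg}
We now combine the summaries with Theorem~\ref{thm:list}.

\medskip\noindent\textbf{Theorem~\ref{thm:main} (Full version).}
{\itshape Let $2\le k\le n$, $|\Sigma|=n^{\Oh(1)}$, and
$\eps\in(n^{-\Oh(1)},1/2)$. There is a one-pass algorithm for streams of at
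most $n$ strings from $\Sigma^\ell$ for which the following holds w.h.p. At
every time $t$, it holds a solution of cost at most $(1+\eps)\OPT_t$. It uses
$\tOh(k\ell/\eps^2)$ words, including all working memory. There are
$\tOh(k/\eps)$ updates that take $\tOh(\ell\cdot k^{\Oh(k/\eps^2)})$ time, and
every other update takes $\tOh(\ell)$ time.}

\begin{proof}
We obtain ratio $1+\Oh(\eps)$, which suffices after dividing $\eps$ by a
constant. Let $s=\lceil\eps^{-2}\rceil$. We maintain the structures of
Lemmas~\ref{lem:ref}, \ref{lem:B}, and~\ref{lem:est}, as well as $\lambda$
further pools of rate $2\alpha s$, all with independent randomness. We
\emph{rebuild} the solution whenever $A$ gains a string, and whenever $R_t$ or
some $n_t(a)$ exceeds $1+\eps/\alpha$ times its value at the previous rebuild.

A rebuild first tests whether $R_t=0$ and $|A|\le k$, and if so outputs $A$.
By Lemma~\ref{lem:ref}, this happens exactly when $\OPT_t=0$. Otherwise, it
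computes $B$ and $U$ by Lemma~\ref{lem:B}. By~\eqref{eq:dom}, the probabilities
of Theorem~\ref{thm:list} satisfy $q(x)\le\up(2\alpha s\sigma(x))=p(x)$, where
$p$ refers to the further pools. For each of these pools, form a set $S$ by
selecting each stored $x$ with probability $q(x)/p(x)$, and enumerate the
solutions given by Theorem~\ref{thm:list}. Output the enumerated solution with
the smallest estimate $\hat\nu$.

\textsf{\bfseries Time.}
Without a rebuild, an update takes $\tOh(\ell)$ time, since only $R_t$ and one
counter have to be tested. There are $\tOh(k)$ monitored quantities. Each is a
nondecreasing integer bounded by $n\ell$, and so triggers
$\Oh(\alpha\lambda/\eps)$ rebuilds. Hence there are $\tOh(k/\eps)$ rebuilds.
Each evaluates $\lambda k^{\Oh(ks)}$ solutions, at a cost of
$\tOh(k^2\ell/\eps^2)$ per solution.

\textsf{\bfseries Space.}
The pools and the structure of Lemma~\ref{lem:est} take $\tOh(k\ell/\eps^2)$
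words. During the enumeration, we keep only the current candidate and the best
one so far.

\textsf{\bfseries Correctness.}
The rebuild times depend only on Step~1, on which we have conditioned. Fix such
a time $t$ with $\OPT_t>0$, and condition on a successful outcome $(B,U)$ of
Lemma~\ref{lem:B}. The $\lambda$ sets $S$ are independent and have the
distribution required by Theorem~\ref{thm:list}. With probability at least
$1-2^{-\lambda}$, some candidate therefore costs $(1+\Oh(\eps))\OPT_t$. By
Lemma~\ref{lem:est}, the selected solution $C$ costs at most $2\eps\OPT_t$
more. We take a union bound over all rebuilds.

Now let $C$ be output by any rebuild at time $t$, and let $t'\ge t$ precede the
next rebuild. We have $\hd(x,C)\le r(x)+\hd(a(x),C)$ for every new string $x$,
so~\eqref{eq:refcost} gives
\[\nu(X_{t'},C)-\nu(X_t,C)
\le\frac\eps\alpha\Bigl(R_t+\sum_{a\in A}n_t(a)\,\hd(a,C)\Bigr)
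\le3\eps\,\nu(X_t,C).\]
As $\OPT_{t'}\ge\OPT_t$, the solution is still $(1+\Oh(\eps))$-approximate at
time $t'$. \qed
\end{proof}

\section[Proof of Theorem 4]{Proof of Theorem~\ref{thm:list}}\label{sec:list}
Let $\phi(x)\in\{0,1\}^{\{1,\dots,\ell\}\times\Sigma}$ have ones exactly at the
pairs $(i,x[i])$. Then $\|\phi(x)-\phi(y)\|^2=2\hd(x,y)$ and
$\hd(x,y)=\ell-\langle\phi(x),\phi(y)\rangle$. To \emph{round} a vector $v$ is
to choose a string $c$ maximizing $\langle v,\phi(c)\rangle$, which is done
position by position.

Fix optimal centers $c_1,\dots,c_k$ and their clusters $Y_1,\dots,Y_k$. Since
$\OPT>0$, no cluster is empty. Let $N_j=|Y_j|$, and let $\mu_j$ be the mean of
$\phi$ over $Y_j$. We first show that it suffices to approximate these means.

\begin{lemma}\label{lem:round}
If $\sum_jN_j\|\hat\mu_j-\mu_j\|^2=\Oh(\eps^2\OPT)$, then rounding the vectors
$\hat\mu_j$ gives a solution $\{\hat c_1,\dots,\hat c_k\}$ of cost at most
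$(1+\Oh(\eps))\OPT$.
\end{lemma}
\begin{proof}
Write $\nu_j(c)=\nu(Y_j,\{c\})=N_j(\ell-\langle\mu_j,\phi(c)\rangle)$. By the
choice of $\hat c_j$,
\begin{align*}
\nu_j(\hat c_j)-\nu_j(c_j)
&\le N_j\langle\mu_j-\hat\mu_j,\ \phi(c_j)-\phi(\hat c_j)\rangle\\
&\le\frac{N_j}{2\eps}\|\mu_j-\hat\mu_j\|^2+\eps N_j\,\hd(c_j,\hat c_j).
\end{align*}
The triangle inequality gives
$N_j\hd(c_j,\hat c_j)\le\nu_j(c_j)+\nu_j(\hat c_j)$. Summing over $j$, we get
$(1-\eps)\sum_j\nu_j(\hat c_j)\le(1+\Oh(\eps))\OPT$. \qed
\end{proof}

\paragraph*{The Enumeration.}
Let $b(x)$ be a nearest string to $x$ in $B$, with ties broken by a fixed rule,
and let $\eta=U/(ks)$. If $|S|>16ks$, output nothing. Otherwise, try every
combination of:
\begin{enumerate}
\item a partition of $S$ into possibly empty sets $S_1,\dots,S_k$;
\item strings $b_{j,1},\dots,b_{j,s}\in B$ for each $j\le k$;
\item integers $g_1,\dots,g_k\ge0$ with $\sum_jg_j\le20ks$.
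\end{enumerate}
For each combination, output the roundings of the $k$ vectors
\[\hat\mu_j=\frac1s\sum_{i=1}^s\phi(b_{j,i})+g_j\eta\,\frac{v_j}{\|v_j\|^2},
\qquad\text{where}\quad v_j=\sum_{x\in S_j}\frac{\phi(x)-\phi(b(x))}{q(x)}.\]
The second term is taken to be zero if $v_j=0$. The number of combinations is
at most $k^{16ks}(2k)^{ks}2^{21ks}=k^{\Oh(ks)}$. At each position, the entries
of $\hat\mu_j$ sum to one, so the largest entry belongs to one of the $\Oh(ks)$
symbols that occur there in $S\cup B$. One sweep over the positions computes
the norms $\|v_j\|^2$, and a second sweep rounds. All numbers are rationals
that fit in $\Oh(1)$ words. This gives the claimed time and space.

\begin{lemma}\label{lem:means}
With probability at least $1/2$, some enumerated combination satisfies
$\sum_jN_j\|\hat\mu_j-\mu_j\|^2\le39U/s$.
\end{lemma}
\begin{proof}
We have $\E|S|\le2ks$, so $|S|>16ks$ with probability at most $1/8$. Write
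$\mu_j=\bar b_j+\bar v_j/N_j$, where $\bar b_j$ is the mean of $\phi(b(x))$
over $Y_j$ and $\bar v_j=\sum_{x\in Y_j}(\phi(x)-\phi(b(x)))$. We make the
three choices in turn.

First, take $S_j=S\cap Y_j$. Then $\E v_j=\bar v_j$. Only strings with
$0<q(x)<1$ contribute to the variance, each at most $2\hd(x,B)/q(x)\le2\eta$.
Hence $\E\|v_j-\bar v_j\|^2\le2N_j\eta$. By Markov's inequality, with
probability at least $3/4$,
\begin{equation}\label{eq:e1}
\sum_jN_j\Bigl\|\frac{v_j}{N_j}-\frac{\bar v_j}{N_j}\Bigr\|^2
\le8k\eta=\frac{8U}s.
\end{equation}
Assume this from now on.

Second, suppose that the $b_{j,i}$ were the images under $b$ of independent
uniform elements of $Y_j$. The variance of $\phi(b_{j,i})$ would be at most its
mean squared distance to $\phi(c_j)$. So some choice satisfies
\begin{equation}\label{eq:e2}
\sum_jN_j\Bigl\|\frac1s\sum_i\phi(b_{j,i})-\bar b_j\Bigr\|^2
\le\frac2s\sum_j\sum_{x\in Y_j}\hd(b(x),c_j)\le\frac{4U}s,
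\end{equation}
where we used $\hd(b(x),c_j)\le\hd(x,B)+\hd(x,c_j)$.

Third, let $e_j=\|v_j\|^2/N_j$ and $g_j=\lfloor e_j/\eta\rfloor$. The
Cauchy--Schwarz inequality gives $\sum_j\|\bar v_j\|^2/N_j\le2\nu(X,B)\le2U$.
With~\eqref{eq:e1}, this implies $\sum_je_j\le4U+16U/s\le20U$, and so
$\sum_jg_j\le20ks$. If $v_j\ne0$, then
\begin{equation}\label{eq:e3}
N_j\Bigl\|g_j\eta\,\frac{v_j}{\|v_j\|^2}-\frac{v_j}{N_j}\Bigr\|^2
=\frac{(e_j-g_j\eta)^2}{e_j}\le\eta,
\end{equation}
and if $v_j=0$ there is no such error. These errors sum to at most $U/s$.

The vector $\hat\mu_j-\mu_j$ is the sum of the three vectors measured
in~\eqref{eq:e1}--\eqref{eq:e3}. The total error is therefore at most
$3(8+4+1)U/s$. \qed
\end{proof}

Since $U/s\le72\eps^2\OPT$, Lemmas~\ref{lem:round} and~\ref{lem:means} prove
Theorem~\ref{thm:list}.

\section[Proofs of Theorems 2 and 3]{Proofs of Theorems~\ref{thm:time}
and~\ref{thm:space}}
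In this section $\Sigma=\{-1,+1\}$, and auxiliary letters are defined afresh. A
string $x$ consists of a \emph{tag} $\tg(x)$ followed by a \emph{payload}
$\pay(x)$ of length $p$. Let $\tau_1,\dots,\tau_k$ be tags, called
\emph{anchors}, at pairwise distance at least $D\ge8p$. A solution is
\emph{anchored} if it has the form $\{(\tau_j,y_j):j\le k\}$.

Let $Y$ be a multiset of \emph{data strings}. For $x\in Y$, let
$d_x=\min_j\hd(\tg(x),\tau_j)$, and let $J(x)$ be the set of indices attaining
this minimum. We say that $Y$ has \emph{load} $W$ if:
\begin{enumerate}
\item[(a)] every $x\in Y$ has $d_x\le D/2$, and $\hd(\tg(x),\tau_j)\ge d_x+p$
for all $j\notin J(x)$;
\item[(b)] for every tag $\tau$, at most $W$ strings $x\in Y$ have
$\hd(\tg(x),\tau)<d_x+p$.
\end{enumerate}
The instance $X$ consists of $Y$ and, for each $j$, of $2W$ copies of each of
the strings $(\tau_j,\one)$ and $(\tau_j,-\one)$, where $\one$ is the all-ones
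payload. We call these $4W$ strings the \emph{guards} of $j$.

\begin{lemma}\label{lem:anchor}
Let $Y$ have load $W$. Knowing only the anchors, one can turn any solution $C$
into an anchored solution $C'$ with $\nu(X,C')\le\nu(X,C)$. The cost of an
anchored solution is
\begin{equation}\label{eq:anchored}
\Gamma-\frac12\sum_{x\in Y}\max_{j\in J(x)}\langle\pay(x),y_j\rangle,
\qquad\text{where}\quad\Gamma=2kWp+\sum_{x\in Y}\Bigl(d_x+\frac p2\Bigr).
\end{equation}
Moreover, $|X|\le5kW$ and $\OPT\le kWD$.
\end{lemma}
\begin{proof}
In an anchored solution, the guards of $j$ are served by $(\tau_j,y_j)$ and
cost $2Wp$ in total. With~(a), this gives~\eqref{eq:anchored}. Applying~(b) to
the anchors gives $|Y|\le kW$. Each data string costs at most $d_x+p\le5D/8$,
and the last two claims follow.

Call a center of $C$ \emph{near} $j$ if its tag is at distance less than $D/2$
from $\tau_j$. A center is near at most one index. Match each $j$ that has a
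near center to one at the least tag distance $\delta_j$, and let $y_j$ be the
payload of that center. For the remaining $u$ indices, let $y_j=\one$. This
defines $C'$, and at most $u$ centers of $C$ are unmatched. We bound the sum of
the differences $\hd(x,C)-\hd(x,C')$ from below.

For a guard of an unmatched index, the difference is at least $D/2-p\ge3D/8$.
These guards contribute at least $3uWD/2$.

For a guard of a matched index $j$, consider its nearest center in $C$. If it
is the center matched to $j$, the difference is $\delta_j$. If it is not near
$j$, the difference is at least $3D/8\ge\delta_j/2$. Otherwise it is an
unmatched center near $j$, and the difference is at least $\delta_j-p$. The
last case concerns at most $u$ indices. So these guards contribute at least
$2W\sum_j\delta_j-uWD/2$.

Finally, charge each data string with a negative difference to its nearest
center in $C$. That center is at distance less than $d_x+p$, so by~(b) it is
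charged at most $W$ times. The difference is at least $-\delta_j$ if the center
is matched to $j$, and at least $-5D/8$ otherwise. Data strings thus contribute
at least $-W\sum_j\delta_j-5uWD/8$. The three contributions have a nonnegative
sum. \qed
\end{proof}

\subsection{The Time Lower Bound}
Let $\uncut(G)$ be the least number of monochromatic edges in a $2$-coloring of
a graph $G$. Dinur's quasilinear PCP, followed by the linear-size reductions of
Papadimitriou and Yannakakis, gives the following.

\begin{fact}[\cite{Dinur,PY}]\label{fact:pcp}
There are constants $\Delta_0,\delta>0$ and a polynomial-time algorithm that
maps a 3-CNF formula $\psi$ to an integer $u$ and a simple graph $G$ with
$N=|\psi|\polylog|\psi|$ vertices and maximum degree at most $\Delta_0$. If
$\psi$ is satisfiable, then $\uncut(G)\le u$. Otherwise,
$\uncut(G)\ge u+\delta N$.
\end{fact}

\begin{lemma}\label{lem:reduction}
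There is a constant $c>0$ such that, for every $k$ with $2\le k\le N$, one can
construct in time $\poly(N)$ a binary $k$-median instance with the following
property. The cost of any $(1+c\sqrt{k/N})$-approximate solution determines, in
polynomial time, which case of Fact~\ref{fact:pcp} holds.
\end{lemma}
\begin{proof}
\textsf{\bfseries Spreading the graph over the centers.}
Let $g=\lfloor k/2\rfloor$. We have $k$ colors, $2g$ of which are named $(i,+)$
and $(i,-)$ for $i\le g$. Split the vertices of $G$ into $g$ parts of size at
most $\lceil N/g\rceil$. Give each vertex of part $i$ the list of colors
$\{(i,+),(i,-)\}$, and keep the edges inside each part. Replace every edge
$vv'$ between parts $i\ne i'$ by two new vertices, each adjacent to $v$ and
$v'$, with lists $\{(i,+),(i',+)\}$ and $\{(i,-),(i',-)\}$.

If $v$ and $v'$ receive equal signs, exactly one of the four new edges is
monochromatic. If they receive different signs, the new vertices can be colored
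so that none is. Hence, in the resulting graph $G'$, the least number of
monochromatic edges in a list coloring is $\uncut(G)$. Let $N'$ be the number
of vertices of $G'$. Its degrees are bounded by an odd constant $\Delta$, and
each color occurs in at most $m=(1+\Delta_0)\lceil N/g\rceil=\Theta(N/k)$
lists.

\textsf{\bfseries Encoding edges as correlations.}
For each edge of $G'$, draw a uniform sign, give it to one endpoint, and give
its negation to the other. Add private uniform signs until each vertex $v$ has
exactly $\Delta$ signs, and let $\chi_v$ be their majority. Let $\rho>0$ be the
squared correlation between the majority of $\Delta$ uniform signs and one of
them. For $v\ne v'$, we have $\E\chi_v\chi_{v'}=-\rho$ if $vv'$ is an edge, and
$\E\chi_v\chi_{v'}=0$ otherwise. If a set $S$ of at most $m$ vertices spans
$e(S)$ edges, then $Z_S=\sum_{v\in S}\chi_v$ satisfies
\begin{equation}\label{eq:moments}
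\E Z_S^2=|S|-2\rho\,e(S),\qquad\E Z_S^4=\Oh(m^2).
\end{equation}
For the second bound, note that a product of four variables $\chi_v$ has mean
zero unless each of the four vertices is equal or adjacent to another one, and
there are $\Oh(m^2)$ such quadruples. Each such product involves at most
$4\Delta$ signs. So~\eqref{eq:moments} remains true for the uniform
distribution on a $4\Delta$-wise independent sample space $\Omega$, which can
be constructed in time $\poly(N)$~\cite{ABI}.

\textsf{\bfseries The strings.}
Let $T=\lceil c_1\sqrt m\rceil$ for a large constant $c_1$. Payload positions
are the pairs $(\omega,\theta)\in\Omega\times\{-T,\dots,T\}$, so
$p=|\Omega|(2T+1)$. The tag of a list is its $\pm1$ indicator vector of length
$k$, with each symbol repeated $4p$ times. The anchors are the tags of the
singleton lists, and $D=8p$. Each vertex $v$ yields two identical data strings,
with the tag of its list and with symbol $\chi_v(\omega)$ at position
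$(\omega,\theta)$. Each color $j$ yields $2T$ data strings with tag $\tau_j$,
of which exactly $T+\theta$ have symbol $+1$ at position $(\omega,\theta)$.

Here $J(x)$ is the list of $x$, we have $d_x\in\{0,4p\}$, and all other anchors
are at distance $d_x+8p$. Thus~(a) holds. Strings $x,x'$ with disjoint lists
have tags at distance $d_x+d_{x'}+8p$. So the strings counted in~(b) have
pairwise intersecting lists, and the load is $W=4(m+T)=\Oh(m)$. By
Lemma~\ref{lem:anchor},
\begin{equation}\label{eq:optsize}
\OPT\le kWD=\Oh\bigl(|\Omega|N\sqrt{N/k}\bigr).
\end{equation}

\textsf{\bfseries The optimum.}
In~\eqref{eq:anchored}, the two copies of a vertex can use the same maximizer,
and these maximizers form a list coloring $(S_1,\dots,S_k)$. The payloads
assigned to $j$ sum to $2(Z_{S_j}(\omega)+\theta)$ at position
$(\omega,\theta)$, and the best $y_j$ follows the sign of this sum. Therefore
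\[\OPT=\Gamma-|\Omega|\max_{(S_1,\dots,S_k)}\ \sum_{j=1}^k
\E\sum_{\theta=-T}^T|Z_{S_j}+\theta|.\]
For every integer $z$, direct summation gives
\[\sum_{\theta=-T}^T|z+\theta|=T(T+1)+z^2-\kappa(z),\]
where $\kappa(z)=0$ if $|z|\le T$, and $\kappa(z)=(|z|-T)(|z|-T-1)$ otherwise.
In both cases, $0\le\kappa(z)\le z^4/T^2$. By~\eqref{eq:moments}, every list
coloring has $\sum_j\E\kappa(Z_{S_j})=\Oh(km/c_1^2)$, which is at most
$\rho\delta N$ if $c_1$ is large enough. Put
$\Gamma'=\Gamma-|\Omega|(kT(T+1)+N')$. The first part of~\eqref{eq:moments} now
yields
\[2\rho\uncut(G)\le\frac{\OPT-\Gamma'}{|\Omega|}
\le2\rho\uncut(G)+\rho\delta N.\]
By~\eqref{eq:optsize}, for small $c$ the additive error of the approximate
solution is less than $|\Omega|\rho\delta N$. Its cost is then below
$\Gamma'+2\rho|\Omega|(u+\delta N)$ if and only if $\psi$ is satisfiable. \qed
\end{proof}

In Lemma~\ref{lem:reduction}, we have $k/\eps^2=\Oh(N)$. An algorithm as in
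Theorem~\ref{thm:time} would thus decide $\psi$ in time
$2^{|\psi|^{1-\gamma}\polylog|\psi|}$, contradicting Almost ETH (we may assume
$\gamma<1$). The two restrictions are met by $k=2$ and by
$k=\lceil N^{a/(a+2)}\rceil$, respectively. This proves
Theorem~\ref{thm:time}.

\subsection{The Space Lower Bound}
Let $b$ be odd and $m=2^b$. A real function $\xi$ on $\{\pm1\}^b$ is \emph{odd}
if $\xi(-z)=-\xi(z)$. For $w\in\{\pm1\}^b$, define the halfspace sum
$F_\xi(w)=\sum_{z:\langle z,w\rangle>0}\xi(z)$. These sums determine an odd
function robustly, as shown in Appendix~\ref{app}.

\begin{lemma}\label{lem:fourier}
Every odd $\xi$ satisfies $\sum_wF_\xi(w)^2\ge\frac m{4b^2}\sum_z\xi(z)^2$.
\end{lemma}

\paragraph*{Parameters.}
Let $b$ be the largest odd integer with $28800\,\eps\,b^{7/2}\sqrt m<1$. For
small $\eps_0$, we have $b\ge9$, $b=\Theta(\log(1/\eps))$, and
$m=\Theta(\eps^{-2}/b^7)$. Put
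\[g=\lfloor k/2\rfloor,\qquad p=\lfloor\ell/(20b)\rfloor,\qquad D=bp,\qquad
T=\lceil\sqrt{2mb}\rceil\le2\sqrt{mb}\le m.\]
Since $\ell\ge c\log(k/\eps)$, we have $p\ge1$, and the Gilbert--Varshamov
bound provides strings $u_1,\dots,u_{g+1}$ of length $\ell-(b+1)p\ge\ell/2$ at
pairwise distance at least $\ell/10\ge D+2p$. For $z\in\{\pm1\}^b$, let
$z^{(p)}$ repeat each symbol of $z$ exactly $p$ times.

\paragraph*{The Inputs.}
Let $\Xi$ be the set of odd functions $\xi:\{\pm1\}^b\to\{\pm1\}$ with
$|F_\xi(w)|\le T$ for all $w$. For a random odd function, $F_\xi(w)$ is a sum
of $m/2$ independent signs. By Hoeffding's inequality, the function lies
outside $\Xi$ with probability at most $2^{b+1}e^{-2b}\le1/2$. Hence
$|\Xi|\ge2^{m/2-1}$.

An \emph{input} is a tuple $\boldsymbol\xi=(\xi_{i,h})\in\Xi^{gp}$, indexed by
$i\le g$ and $h\le p$. It is described by $N=gpm/2$ signs, and a Hamming ball
of radius $N/10$ contains at most $2^{0.47N}$ such descriptions. Greedy
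selection thus gives a family $\mathcal F$ of at least $2^{N/2}$ inputs, any
two of which differ in at least a tenth of their values.

\paragraph*{The Streams.}
The first part of a stream depends only on $\boldsymbol\xi$. For each $i\le g$
and $z\in\{\pm1\}^b$, it contains the data string with tag $(u_i,z^{(p)})$ and
payload $(\xi_{i,1}(z),\dots,\xi_{i,p}(z))$.

The second part depends only on a \emph{query} $(w,\theta)$, with
$w\in\{\pm1\}^b$ and $\theta\in\{-T,\dots,T\}$. The anchors are
$(u_i,w^{(p)})$ and $(u_i,-w^{(p)})$ for $i\le g$, together with
$(u_{g+1},w^{(p)})$ if $k$ is odd. For each $i\le g$, this part contains
$|\theta|$ data strings with tag $(u_i,w^{(p)})$ and payload
$\operatorname{sign}(\theta)\one$. It also contains the guards for $W=2m$.

The distances from $z^{(p)}$ to $w^{(p)}$ and $-w^{(p)}$ sum to $D$, and they
differ by at least $p$ because $b$ is odd. With the separation of the $u_i$,
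this gives~(a), and each $J(x)$ is a singleton. The strings counted in~(b) have
tags at pairwise distance less than $D+2p$, so they share the same $u_i$, and
there are at most $m+T\le W$ of them. By Lemma~\ref{lem:anchor}, the stream has
at most $10km\le k/\eps^2$ strings, and $\OPT\le2kmbp\le6gmbp$.

\paragraph*{What a Solution Reveals.}
For signs $y=(y_{i,h})$, call the pair $(i,h)$ \emph{wrong} if
$y_{i,h}(F_{\xi_{i,h}}(w)+\theta)<0$. The \emph{regret} of $y$ is the sum of
$|F_{\xi_{i,h}}(w)+\theta|$ over the wrong pairs. Given a
$(1+\eps)$-approximate solution, make it anchored, and let $y_{i,h}$ be the
$h$-th payload symbol at the anchor $(u_i,w^{(p)})$. The coefficient of
$y_{i,h}$ in~\eqref{eq:anchored} is $-\frac12(F_{\xi_{i,h}}(w)+\theta)$.
Flipping the wrong symbols therefore lowers the cost by exactly the regret, so
the regret is at most $\eps\OPT\le6\eps gmbp$.

Suppose that an algorithm uses $Q$ bits of memory. Run $\Oh(b)$ independent
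copies on the first part and save their states. For each of the
$m(2T+1)\le3m^2$ queries, resume every copy from its saved state. By a Chernoff
bound and a union bound, with probability at least $1/2$ every query is
answered correctly by at least $60\%$ of the copies. Fix the random bits so
that this happens for at least half of the inputs in $\mathcal F$, and call
these inputs \emph{good}.

Let $y(w,\theta)$ be the coordinate-wise majority of the signs obtained from
the copies. It is a function of the saved states and the query. For a good
input, a pair that is wrong in the majority is wrong in a set of correct copies
comprising at least $10\%$ of all copies. Hence $y(w,\theta)$ has regret at
most $60\eps gmbp$.

\paragraph*{Counting the States.}
Suppose that two good inputs $\boldsymbol\xi\ne\boldsymbol\xi'$ lead to the
same saved states, and hence to the same signs $y(w,\theta)$. Fix $i$, $h$, and
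$w$, and let $F=F_{\xi_{i,h}}(w)$ and $F'=F_{\xi'_{i,h}}(w)$. These are even
integers in $[-T,T]$. Whenever $-\theta$ lies strictly between them, the pair
$(i,h)$ is wrong for one of the two inputs, and contributes at least
$\min\{|F+\theta|,|F'+\theta|\}$ to its regret. Over all $\theta$, these minima
sum to $(F-F')^2/4$.

We now sum the regrets of both inputs over the at most $3Tm$ queries, and apply
Lemma~\ref{lem:fourier} to each $\xi_{i,h}-\xi'_{i,h}$. This gives
\[3Tm\cdot120\,\eps gmbp
\ \ge\ \frac14\cdot\frac m{4b^2}\sum_{i,h,z}
\bigl(\xi_{i,h}(z)-\xi'_{i,h}(z)\bigr)^2
\ \ge\ \frac{gpm^2}{40b^2}.\]
So $1\le14400\,\eps b^3T\le28800\,\eps\,b^{7/2}\sqrt m$, contrary to the choice
of $b$. Distinct good inputs therefore have distinct saved states, and
$\Oh(bQ)\ge N/2-1$. We conclude that
$Q=\Omega(k\ell m/b^2)=\Omega(\eps^{-2}k\ell/b^9)$, which proves
Theorem~\ref{thm:space}.

\appendix
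\section{Omitted Proofs}\label{app}

\begin{proof}[of Lemma~\ref{lem:ref}]
\textsf{\bfseries Finding a neighbor.}
Draw $\lambda$ independent uniform permutations of the positions. For each
permutation, keep $A$ in a balanced search tree, ordered lexicographically
after permuting. When $x$ arrives, find its non-strict predecessor and
successor in each tree. The closest of these strings is the \emph{neighbor} of
$x$, and $\rho(x)$ is its distance to $x$. Searching and inserting take
$\tOh(\ell)$ time.

Consider two strings at distance $d\ge1$, and let $P$ be the length of their
common prefix under a random permutation. Then
$\Pr[P<\lfloor\ell/(2d)\rfloor]\le1/2$ and
$\Pr[P\ge\lambda\ell/d]\le e^{-\lambda}$. So w.h.p.\ each pair of different
input strings has $P\ge\lfloor\ell/(2d)\rfloor$ under some permutation and
$P<\lambda\ell/d$ under all of them. Fix permutations with this property. We
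claim that
\begin{equation}\label{eq:ann}
\rho(x)\le4\lambda\,\hd(x,A).
\end{equation}
This is clear if $d=\hd(x,A)$ is zero or exceeds $\ell/2$. Otherwise, in some
tree the predecessor or the successor shares with $x$ a prefix of length
$P\ge\ell/(4d)$. Its distance to $x$ is then less than
$\lambda\ell/P\le4\lambda d$.

\textsf{\bfseries The algorithm.}
Insert $x_1$ into $A$, and then proceed in phases with prices $f=1,2,4,\dots$
For each new string $x$, draw $u_x$ uniformly from $[0,1)$. If $u_xf<\rho(x)$,
insert $x$ into $A$. An inserted string is assigned to itself, and any other
string is assigned to its neighbor. A phase ends after $26k\lambda$ insertions.
By~\eqref{eq:ann}, no string is inserted twice.

\textsf{\bfseries The size of $A$.}
Fix $t$ and an optimal solution $C^\star$ for $X_t$. Let $f_t$ be the least
power of two that is at least $\max\{1,\OPT_t/k\}$. Group the strings of $X_t$
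by their nearest center and by $\lceil\log_2(1+\hd(x,C^\star))\rceil$. There
are at most $k\lambda$ groups, and strings $x,y$ of the same group satisfy
$\hd(x,y)\le3\hd(x,C^\star)$. By~\eqref{eq:ann}, once a group has a member in
$A$, each later member $x$ has $\rho(x)\le12\lambda\hd(x,C^\star)$. Up to time
$t$, the phase with price $f_t$ therefore makes at most
\[k\lambda+\bigl|\{x\in X_t:u_xf_t<12\lambda\,\hd(x,C^\star)\}\bigr|\]
insertions. The second term is a sum of independent indicators with mean at
most $12k\lambda$. By Fact~\ref{fact:tail}, it is below $25k\lambda$ w.h.p.,
simultaneously for all $t$. So the price at time $t$ is at most $f_t$. There
are thus at most $\lambda$ phases, and $|A|=\Oh(k\lambda^2)$.

\textsf{\bfseries The cost.}
Fix a phase with price $f$. For a string $x$ of this phase, let
$p_x=\min\{1,\rho(x)/f\}$, and let $Z_x$ indicate its insertion. Conditionally
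on the past, $\E\,e^{p_x/2-Z_x}\le1$. Hence $\exp(\sum_x(p_x/2-Z_x))$ has
expectation at most one, where the sum is over the phase. By Markov's
inequality, w.h.p.\ every phase has
$\sum_xp_x\le2\sum_xZ_x+2\lambda\le54k\lambda$. Since $r(x)\le fp_x$, summing
over the phases gives $R_t\le108k\lambda f_t$. If $f_t>1$, then
$f_t\le2\OPT_t/k$, and so $R_t\le216\lambda\OPT_t$. If $f_t=1$, then every
string with $\rho(x)>0$ has been inserted, and $R_t=0$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:fourier}]
Write $\widehat f(S)=\E_z[f(z)\prod_{i\in S}z_i]$, and let $\Maj$ be the
majority of $b$ signs. An odd function sums to zero, so
$F_\xi(w)=\frac12\sum_z\Maj(z_1w_1,\dots,z_bw_b)\,\xi(z)$. Consequently,
$\widehat{F_\xi}(S)=\frac m2\,\widehat{\Maj}(S)\,\widehat\xi(S)$. Moreover,
$\widehat\xi(S)=0$ whenever $|S|$ is even. For $b=2h+1$ and $|S|=2i+1$, the
formula of~\cite[Theorem~5.19]{OD} reads
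\[|\widehat{\Maj}(S)|
=\frac{\binom hi\binom{2h}h}{4^h\binom{2h}{2i}}
=\frac{\binom{2i}i\binom{2h-2i}{h-i}}{4^h\binom hi}.\]
We have $\binom{2j}j\ge4^j/\sqrt{4j+1}$ for all $j\ge0$, as well as
$(4i+1)(4h-4i+1)\le b^2$ and $\binom hi\le2^h\le\sqrt m$. Hence
$|\widehat{\Maj}(S)|\ge1/(b\sqrt m)$, and Parseval's identity gives the lemma.
\qed
\end{proof}

\end{document}
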